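# The graphical relaxation beyond facets: Zero-lifted faces of the Symmetric Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

Naddef and Rinaldi proved that a nontrivial facet of the Symmetric Traveling Salesman Polytope STSP($N$) lies in exactly $N+1$ facets of the graphical relaxation GTSP($N$). We extend this theorem to a class of faces of arbitrary codimension. Suppose that a proper face lies in exactly $q$ facets of STSP($N$), none of them trivial, and is defined by a tight triangular inequality with at least two zero coefficients at every node. Then it lies in exactly $N+q$ facets of GTSP($N$). The proof rests on an exact dimension formula for the zero-liftings of any face of GTSP($n$) that lies in no trivial facet. We also show that one zero coefficient at every node is not enough. To do so we settle the zero-lifting question in the negative: for every $n\ge170$, some nontrivial facet of STSP($n$) has a zero-lifting that is not a facet of STSP($n+1$).

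*Key words:* Traveling salesman polytope, graphical relaxation, face, facet, tight triangular inequality, zero-lifting.

## 1. Introduction and notation

Let $n\ge3$ and let $K_n=(V_n,E_n)$ be the complete graph. We write $vw$ for an edge, $\delta(v)$ for the set of edges at $v$, and $\chi^L$ for the incidence vector of an edge family $L$. A *tour* is a connected spanning multigraph with even degrees. The convex hulls of the Hamiltonian cycles and of the tours are STSP($n$) and GTSP($n$), respectively.

The polyhedron GTSP($n$) is full dimensional, and the *degree inequalities* $x(\delta(v))\ge2$ define $n$ of its facets (Cornuéjols, Fonlupt and Naddef (1985)). These facets intersect in STSP($n$), which has dimension $|E_n|-n$. The codimension of a face is measured within its own polyhedron.

The inequalities $x_e\ge0$, and the facets they define, are *trivial*. Following Theis (2014), we call a nonempty face *good* if no equation $x_e=0$ holds on it. A tour is *extremal* for $cx\ge c_0$ if it satisfies this inequality with equality.

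An inequality $cx\ge c_0$ is *metric* if $c(ab)\le c(av)+c(vb)$ for all distinct $a,v,b$. This forces $c\ge0$. It is *tight triangular* (TT) if, in addition, for every $v$ equality holds for some pair $a,b$. A TT inequality with no zero coefficient is *simple*.

Let $m=(m_v)_{v\in V_n}$ be positive integers with sum $N$, and split $V_N$ into classes $W_v$ of size $m_v$. The *zero-lifting* $c^mx\ge c_0$ of $cx\ge c_0$ has coefficient $c(vw)$ on the edges between $W_v$ and $W_w$, and coefficient $0$ inside each class.

We use four results of Naddef and Rinaldi (1993).

**(R1)** Every facet of GTSP($n$) is defined by a trivial, a degree or a TT inequality (their Proposition 2.2).

**(R2)** For every inequality there is exactly one linear combination of the degree equations whose addition makes it TT. This is the computation in their Lemma 2.7: adding $\lambda x(\delta(v))$ increases every $c(av)+c(vb)-c(ab)$ by $2\lambda$ and does not affect the corresponding quantities at other nodes.

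**(R3)** A TT inequality defining a nontrivial facet of STSP($n$) defines a facet of GTSP($n$). This facet and the $n$ degree facets are the only facets of GTSP($n$) containing the given facet of STSP($n$) (their Theorems 2.11 and 2.12).

**(R4)** Every zero-lifting of a TT inequality facet-defining for GTSP($n$) is facet-defining for GTSP($N$) (their Theorem 4.5, due to Cornuéjols, Fonlupt and Naddef (1985)).

Statement (R3) is the main theorem of that paper. In Oswald, Reinelt and Theis (2007) its converse is disproved: for $n\ge9$, some TT facets of GTSP($n$) do not induce facets of STSP($n$). Smaller faces of STSP($n$) can therefore lie in additional facets of the relaxation. In Theis (2014) this phenomenon is described by a subdivision of part of the polar of STSP($n$).

A second question is whether (R4) holds for the nontrivial facets of STSP($n$). In Naddef and Rinaldi (1993, Theorems 4.7 and 4.9) this is proved under a connectivity hypothesis, and the authors report that they know no simple facet-defining inequality violating it. In Queyranne and Wang (1993) more general clique-lifting conditions are given, which cover all nontrivial facets then known. The question is recorded as open in Theis (2014), and we know of no later answer.

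In Section 2 we compute the dimension of every zero-lifting of a good face (Theorem 2.3). We then extend (R3) to good faces of any codimension in which every node has been replaced by at least three copies (Theorem 2.5 and Corollary 2.6). In Section 3 we answer the zero-lifting question negatively (Theorem 3.4 and Corollary 3.5), and deduce that three copies cannot be replaced by two.

Some positive statements for single facets have antecedents. To our recollection, the observation that large cliques need no connectivity hypothesis goes back to Queyranne and Wang (1993), and the use of zero-lifting to turn facets of GTSP into facets of STSP goes back to Theis (2005). We claim no priority for these special cases.

## 2. The lifted faces of GTSP and STSP

A *word* is a cyclic sequence of nodes of $V_n$ in which every node occurs. Its pairs of consecutive distinct entries form a tour. By Euler's theorem, every tour comes from a word in which the number of occurrences of each node is half its degree.

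Suppose that $v$ occurs more than once in a word. Deleting an occurrence that stands between $a$ and $b$ subtracts
$$s(a,v,b)=\chi^{av}+\chi^{vb}-\chi^{ab}$$
from the tour, where a loop counts as the zero vector. This is the shortcut operation of Naddef and Rinaldi. If $c$ is metric, then $c\,s(a,v,b)\ge0$. Hence a metric inequality valid for STSP($n$) is valid for GTSP($n$), and its extremal words remain extremal under such deletions.

A Hamiltonian cycle of $K_N$ gives a word when each node of $W_v$ is renamed $v$. We call the corresponding tour the *image* of the cycle. Since entries may be repeated in place, the images are exactly the tours with degree at most $2m_v$ at every $v$. The $c^m$-length of a cycle is the $c$-length of its image.

**Definition 2.1.** Let $G$ be a good face of GTSP($n$), defined by $cx\ge c_0$.

(a) $G^m$ is the face of STSP($N$) defined by $c^mx\ge c_0$. Its vertices are the cycles with image in $G$.

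(b) For $U\subseteq V_n$ we set
$$G_U=\{x\in G\mid x(\delta(v))=2\text{ for all }v\in U\},\qquad d_U=|E_n|-|U|-\dim G_U .$$

(c) The graph $\Lambda_v$ has node set $V_n-\{v\}$, and $ab$ is one of its edges if some extremal Hamiltonian cycle contains $av$ and $vb$. Its number of components is $\kappa_v$.

Thus $d_\emptyset$ is the codimension of $G$ in GTSP($n$), and $d_{V_n}$ is the codimension of $G\cap\mathrm{STSP}(n)$ in STSP($n$). The hypothesis of Naddef and Rinaldi that $\delta(v)$ be "$c$-connected" says that $\kappa_v=1$.

**Lemma 2.2.** *Let $G$ be a good face of* GTSP($n$), *defined by $cx\ge c_0$.*

(a) *The inequality is metric, and every edge lies in an extremal Hamiltonian cycle.*

(b) *For every $U$, the tours of $G_U$ with all degrees at most $4$ affinely span $G_U$.*

**Proof.** Every edge $ab$ lies in an extremal tour. Adding $s(a,v,b)$ to it gives a tour, so $c$ is metric. Deleting repeated entries from its word, while keeping one consecutive pair $a,b$, proves (a).

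The face $G_U$ is the convex hull of its tours. Take one of them, written as a word in which the nodes of $U$ occur once, and reduce it to a Hamiltonian cycle. Each step subtracts a vector $s=s(a,v,b)$ with $v\notin U$ and $cs=0$. It suffices to write each nonzero $s$ as a difference of two tours of $G_U$ with degrees at most $4$.

If $a\ne b$, take $\chi^H+s$ and $\chi^H$, where $H$ is an extremal Hamiltonian cycle containing $ab$. If $a=b$, then $a$ is also repeated, so $a\notin U$, and any extremal Hamiltonian cycle $H$ will do. □

An *expanded cycle* is obtained from an extremal Hamiltonian cycle of $K_n$ by replacing each node $v$ with any Hamiltonian path of $W_v$. Expanded cycles belong to $G^m$. By Lemma 2.2(a), $G^m$ is good and no $\Lambda_v$ has an isolated node.

**Theorem 2.3.** *Let $G$ be a good face of* GTSP($n$), *let $m$ be any vector of positive integers, and let $U=\{v\mid m_v=1\}$. Then*
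$$\operatorname{codim}G^m=d_U+\sum_{v:\,m_v=2}(\kappa_v-1).\tag{2.1}$$
*If $G$ is defined by a* TT *inequality, then moreover $d_\emptyset\le d_U\le d_{V_n}$.*

**Proof.** Let $\mathcal E$ be the vector space of equations $fx=f_0$ that hold on $G^m$. Its dimension is $N+\operatorname{codim}G^m$. The permutations of $W_v$ preserve $G^m$, so averaging over them is a projection $\pi_v$ of $\mathcal E$. These projections commute.

Let $v\ne w$. An equation in the range of $(1-\pi_v)(1-\pi_w)$ has right-hand side $0$ and is supported on the edges between $W_v$ and $W_w$. Each of these edges is the only such edge of some expanded cycle, so the equation is zero. Therefore
$$\mathcal E=\mathcal E_0\oplus\bigoplus_{v\in V_n}\mathcal E_v ,$$
where $\mathcal E_0$ consists of the equations fixed by all the $\pi_v$, and $\mathcal E_v$ is the range of $1-\pi_v$. The members of $\mathcal E_v$ are fixed by $\pi_w$ for all $w\ne v$.

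An equation of $\mathcal E_0$ is constant on the edges inside each class. For each $v\notin U$, a unique multiple of the sum of the degree equations of $W_v$ cancels this constant. What remains is the zero-lifting of an equation satisfied by all the images that lie in $G$. By Lemma 2.2(b), these are exactly the equations of $G_U$. Hence
$$\dim\mathcal E_0=(n-|U|)+(|U|+d_U)=n+d_U .$$

If $m_v=1$, then $\mathcal E_v=0$. Let $m_v\ge2$ and let $fx=0$ belong to $\mathcal E_v$. Then $f$ vanishes on the edges that miss $W_v$. On the edges from $i\in W_v$ to another class $W_a$ it has a common value $g_i(a)$, and $\sum_i g_i(a)=0$. For every edge $ab$ of $\Lambda_v$ and every Hamiltonian path $\Pi$ of $W_v$ with ends $i,j$, an expanded cycle gives
$$g_i(a)+f(\Pi)+g_j(b)=0.\tag{2.2}$$
Reversing $\Pi$ shows that $g_i(a)-g_i(b)$ does not depend on $i$. These differences sum to zero, so each $g_i$ is constant on every component of $\Lambda_v$.

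*Case (a): $m_v\ge3$.* The equations $\sum_{i\in W_v}\mu_i\,x(\delta(i))=0$ with $\sum_i\mu_i=0$ form a subspace of $\mathcal E_v$ of dimension $m_v-1$. After subtracting one of them, all the $g_i$ vanish on one component of $\Lambda_v$. By (2.2), $f(\Pi)=0$ for every $\Pi$.

Comparing the Hamiltonian paths contained in a Hamiltonian cycle of $W_v$, we see that $f$ is constant on that cycle, and hence zero on it. So $f$ vanishes inside $W_v$. Now (2.2) gives $g_i(a)+g_j(a)=0$ for all $a$ and all $i\ne j$. As $m_v\ge3$, we get $f=0$. Thus $\dim\mathcal E_v=m_v-1$.

*Case (b): $W_v=\{1,2\}$.* Here $f$ vanishes on the edge $12$ and is determined by $g=g_1=-g_2$. We show that every function $g$ that is constant on the components of $\Lambda_v$ gives an equation of $G^m$.

Suppose that an extremal word contains $a\,v\,b$ or $a\,v\,v\,b$, with $a,b\ne v$. Deleting repeated entries shows that $a$ and $b$ are equal or adjacent in $\Lambda_v$. So a cycle of $G^m$ containing the edge $12$ has $f$-length $\pm(g(a)-g(b))=0$.

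Any other cycle of $G^m$ has a word $a\,v\,b\cdots a'\,v\,b'\cdots$. Reversing the segment $b\cdots a'$ does not change the tour and produces $a\,v\,a'$. So $a,b,a',b'$ lie in one component, and the $f$-length is again $0$. Thus $\dim\mathcal E_v=\kappa_v$.

Adding the dimensions gives (2.1).

Finally, let $c$ be TT, let $X\subset V_n$ and let $v\notin X$. Choose distinct $a,b\ne v$ with $c\,s(a,v,b)=0$, and an extremal Hamiltonian cycle $H$ containing $ab$. The tour $\chi^H+s(a,v,b)$ lies in $G_X$ but not in its face $G_{X\cup\{v\}}$. Hence $d_X\le d_{X\cup\{v\}}$. □

**Corollary 2.4.** *If a* TT *inequality defines a nontrivial facet of* STSP($n$), *then its zero-lifting defines a face of* STSP($N$) *of codimension*
$$1+\sum_{v:\,m_v=2}(\kappa_v-1).$$

**Proof.** The inequality defines a proper good face of GTSP($n$), so $1\le d_\emptyset\le d_U\le d_{V_n}=1$. □

We can now extend (R3).

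**Theorem 2.5.** *Let $G$ be a good face of* GTSP($n$). *Suppose that for every $v$ either $m_v\ge3$, or $m_v=2$ and $\kappa_v=1$.*

(a) *The map $D\mapsto D^m$ is an isomorphism from the lattice of faces of* GTSP($n$) *containing $G$ onto the lattice of faces of* STSP($N$) *containing $G^m$. It preserves codimension.*

(b) *If $G^m$ lies in exactly $q$ facets of* STSP($N$), *then it lies in exactly $N+q$ facets of* GTSP($N$). *These are the degree facets and the facets defined by the* TT *forms of the $q$ given ones.*

**Proof.** A face $D\supseteq G$ is good, and its graphs $\Lambda_v$ contain those of $G$. So (2.1) gives $\operatorname{codim}D^m=\operatorname{codim}D$. By Lemma 2.2(b), the images of the vertices of $D^m$ affinely span $D$. Hence $D_1\subseteq D_2$ if and only if $D_1^m\subseteq D_2^m$.

It remains to show that the map is onto. Under our hypothesis each $\mathcal E_v$ has dimension $m_v-1$, so it consists of combinations of degree equations. Every face of STSP($N$) containing $G^m$ is therefore defined by a valid inequality $f^mx\ge f_0$, where $fx=f_0$ holds on $G$.

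Given distinct $a,v,b$, take a Hamiltonian cycle $H$ in $G$ that contains $ab$. The tour $\chi^H+s(a,v,b)$ is an image, so $f\,s(a,v,b)\ge0$. Thus $f$ is metric. Every Hamiltonian cycle of $K_n$ is also an image, so $fx\ge f_0$ is valid for STSP($n$), and hence for GTSP($n$). It defines the required face $D$, which proves (a).

In particular, the $q$ facets in (b) are defined by zero-liftings of metric inequalities. Every nonnegative combination of these liftings is TT, because every node has another node in its class. By (R3) the liftings define $q$ distinct facets of GTSP($N$), none of which is a degree facet.

Conversely, consider a facet of GTSP($N$) that contains $G^m$ and is not a degree facet. Since $G^m$ is good, (R1) shows that it has a TT inequality. By Farkas' lemma, this inequality is a nonnegative combination of the $q$ liftings plus a combination of degree equations. By (R2) the latter combination is zero. As the inequality defines a facet of a full dimensional polyhedron, it is a multiple of one of the $q$ liftings. □

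When all $m_v\ge3$, part (a) supplies a converse to (R3): a good face $G$ is a facet of GTSP($n$) if and only if $G^m$ is a facet of STSP($N$). Part (b) can be stated without mention of lifting.

**Corollary 2.6.** *Let $F$ be a proper good face of* STSP($N$), *defined by a* TT *inequality with at least two zero coefficients at every node. If $F$ lies in exactly $q$ facets of* STSP($N$), *then it lies in exactly $N+q$ facets of* GTSP($N$).

**Proof.** By the triangle inequality, the edges with coefficient zero form disjoint cliques of size at least three, and the coefficients between two cliques are constant. There are at least two cliques, since $F$ is proper.

If there are exactly two, $F$ is a subtour elimination facet (Grötschel and Padberg (1979)), and (R3) applies. Otherwise, contract the cliques. The resulting inequality is metric and valid for STSP($n$). It defines a good face $G$ of GTSP($n$) with $G^m=F$, and Theorem 2.5 applies. □

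## 3. A facet that does not survive zero-lifting

We construct a nontrivial facet with $\kappa_u=2$ at one node $u$. The use of critically non-Hamiltonian graphs as a source of facets goes back to Chvátal (1973) and Grötschel (1980). Several edge exchanges below are rotations in the sense of Pósa (1976).

A *system* is a bipartite graph whose two sides are called *clients* and *ports*. A *cover* is a spanning subgraph that is a disjoint union of paths and gives every client degree $2$. An isolated port counts as a path. An *$i$-cover* is defined in the same way, except that the client $i$ has degree $1$. A port of degree at most $1$ is *open*. A port that is open in no cover of the system is *locked*.

We need a system in which any additional client–port edge allows several locked ports to be open at once. Edge-maximality provides one open port. The following operation, which we apply twice, turns one into several.

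### 3.1. Joins of systems

A *gate* is a path $p\,\varepsilon\,v\,\tau\,w$ in which $\varepsilon,\tau$ are clients and $\varepsilon,v,\tau$ have no other neighbors. Given disjoint copies of a system with a gate, their *join* is obtained by adding the *links* $\varepsilon_jw_l$ for all copies $j,l$, including $j=l$.

**Lemma 3.1.** *Suppose that a system has a cover and a gate whose port $w$ is locked. Then no cover of a join of copies of this system contains a link. Hence the locked ports of the join are those of the copies.*

**Proof.** Let $L$ be a cover of the join. Call copy $j$ *attached* if $\varepsilon_jp_j\in L$, and *detached* otherwise.

In an attached copy, take the edges of $L$ other than links, and add $\varepsilon_jv_j$ if it is missing. The result either is a cover of the copy or contains a cycle through $\varepsilon_jv_j\tau_jw_j$. In both cases $w_j$ has two edges in $L$ that are not links.

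So links of $L$ can end only at ports $w_l$ of detached copies. Each such port takes at most one link, since $\tau_lw_l\in L$. On the other hand, each detached $\varepsilon_j$ uses at least one link. By counting, each detached $\varepsilon_j$ uses exactly one link together with $\varepsilon_jv_j$, and each detached $w_l$ receives one of these links. The nodes $\varepsilon,v,\tau,w$ of the detached copies then induce a 2-regular subgraph of $L$. Since $L$ has no cycle, no copy is detached, and no link is used. □

The *cell* is the system with ports $o,p,v,w,a,b,y$ and the following clients.

| client | $\sigma$ | $\varepsilon$ | $\tau$ | $\eta$ | $\rho$ | $\xi$ |
|---|---|---|---|---|---|---|
| neighbors | $o,p$ | $p,v$ | $v,w$ | $w,b,y$ | $a,b$ | $p,a,y$ |

In a cover, $\sigma$ and $\varepsilon$ both use $p$, so $\xi$ uses $a$ and $y$. Then $\eta$ cannot use both $b$ and $y$, since this would close a cycle. The covers are therefore the two paths
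$$o\sigma p\varepsilon v\tau w\eta b\rho a\xi y\qquad\text{and}\qquad o\sigma p\varepsilon v\tau w\eta y\xi a\rho b ,$$
and the locked ports are $p,v,w,a$.

Let $R$ be the join of four cells, let $A_0$ be its set of locked ports, and let $R^-=R-\{o_1,\sigma_1\}$.

**Lemma 3.2.** (a) *$R^-$ has a cover with five open ports of $A_0$.*

(b) *Every port $k$ of $R^-$ is open in some cover of $R^-$. If $k\ne p_1$, the cover can be chosen so that a port of $A_0-\{k\}$ is open too.*

(c) *For every client $i\ne\sigma_1$, $R$ has an $i$-cover with at least four open ports of $A_0$, in which $i$ and $\sigma_1$ lie on different paths.*

**Proof.** We use the paths
$$O=o\sigma p\xi y\eta b\rho a,\qquad Y=a\rho b\eta y\xi p\varepsilon v\tau w .$$
To *switch* cell $l$ from an open port $w_j$ means to use $O_l$ and the path $w_j\varepsilon_lv_l\tau_lw_l$. This leaves $a_l$ and $w_l$ open. Cells that are not mentioned receive one of their covers.

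(a) Use $Y_1$, and switch cells $2,3,4$ from $w_1,w_2,w_3$, respectively. The ports $a_1,\dots,a_4,w_4$ are open.

(b) Suppose first that $k$ lies in a cell $l\ne1$. Use $Y_1$, which leaves $a_1$ open.

- If $k\in\{o_l,b_l,y_l\}$, take a cover of cell $l$ with $k$ open.
- If $k\in\{a_l,w_l\}$, switch cell $l$ from $w_1$.
- If $k\in\{p_l,v_l\}$, take a cover of cell $l$ and replace $\varepsilon_lk$ by $\varepsilon_lw_1$.

Now let $k$ lie in cell 1. Use $Y$ for $k\in\{a,w\}$, use $y\eta b\rho a\xi p\varepsilon v\tau w$ for $k=y$, and use $b\rho a\xi y\eta w\tau v\varepsilon p$ for $k\in\{b,p\}$. For $k=v_1$, use $O_2$ and
$$a_1\rho_1b_1\eta_1y_1\xi_1p_1\varepsilon_1\,w_2\tau_2v_2\varepsilon_2\,w_1\tau_1v_1 .$$

(c) In the cell $j$ that contains $i$, use the following paths.

| $i$ | paths |
|---|---|
| $\sigma$ | $\sigma o$ and $Y$ |
| $\varepsilon$ | $\varepsilon v\tau w$ and $O$ |
| $\eta$ | $\eta b\rho a\xi y$ and $o\sigma p\varepsilon v\tau w$ |
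| $\rho$ | $\rho b\eta y\xi a$ and $o\sigma p\varepsilon v\tau w$ |
| $\xi$ | $\xi y\eta b\rho a$ and $o\sigma p\varepsilon v\tau w$ |

Then switch the other three cells in turn, starting from $w_j$. Their three ports $a$ and the last port $w$ are open, and the path of $i$ avoids $\sigma_1$.

For $i=\tau_j$, start from the $\varepsilon_j$-cover just built. Add the link from $\varepsilon_j$ to the last port $w$, and delete $\tau_jw_j$. All four ports $a$ are open, and the path of $\tau_j$ contains no $\sigma$. □

We now enlarge $R$. Add edges $ik$, with $i\ne\sigma_1$ a client and $k\ne o_1$ a port, one at a time, for as long as this can be done while keeping every port of $A_0$ locked. Let $\hat R$ be any outcome, and let $Q=\hat R-\{o_1,\sigma_1\}$. The set of locked ports of $\hat R$ is $A_0$, and Lemma 3.2 remains true for $\hat R$ and $Q$.

The inner structure of the cells is no longer needed, so we reuse letters. **From now on $p,\varepsilon,v$ denote $p_1,\sigma_1,o_1$.** The *block* $P$ is obtained from $\hat R$ by adding

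- two new ports $w$ and $z$,
- a new client $\tau$ adjacent to $v$ and $w$,
- a new client $\gamma$ adjacent to $w$, $z$ and every port of $A_0$.

A cover of $P$ restricts to a cover of $\hat R$, so $\gamma$ cannot use $A_0$. The covers of $P$ are thus the covers of $\hat R$ extended by $v\tau w\gamma z$. In particular, $p\varepsilon v\tau w$ is a gate of $P$, and $w$ is locked.

Let $S$ be the join of three blocks $P_1,P_2,P_3$. Let $I$ be its set of clients, $K$ its set of ports, $A$ its set of locked ports, and $B=K-A$. We have $|I|=78$ and $|K|=90$. By Lemma 3.1, $A$ consists of the three copies of $A_0\cup\{v,w\}$.

**Lemma 3.3.** (a) *For every $j$ and every port $k$ outside $P_j$, $S$ has a $\gamma_j$-cover in which $\gamma_jz_j$ is one of the paths, and in which $k$ and at least three ports of $A-\{k\}$ are open.*

(b) *If $i\in I$ and $k\in K$ are not adjacent in $S$, then $S+ik$ has a cover with at least three open ports of $A$.*

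**Proof.** To *park* $\gamma$ means to join it to $z$ and to an open port of $A_0$. Let $\Omega$ be the cover of $Q$ from Lemma 3.2(a), with $\gamma$ parked. It spans $P-\{\varepsilon,v,\tau,w\}$ and leaves $z$ and four ports of $A_0$ open. To *switch* block $l$ from an open port $w_j$ means to use $\Omega_l$ and the path $w_j\varepsilon_lv_l\tau_lw_l$. Blocks that are not mentioned receive one of their covers.

For each client $i$ of $P$ we define an $i$-cover $L_i$ of $P$ in which $w$ is open.

- For $i\in\{\gamma,\tau\}$, delete $iw$ from a cover.
- For $i$ in $Q$, take the $i$-cover of Lemma 3.2(c), add $v\tau w$, and park $\gamma$. At least three ports of $A_0$ remain open.
- For $i=\varepsilon$, take $\varepsilon v\tau w$ and $\Omega$.

Unless $i=\varepsilon$, the nodes $i$ and $w$ lie on different paths of $L_i$.

Suppose first that $i$ lies in $P_j$ and $k$ in $P_l$, with $l\ne j$, and let $P_r$ be the third block. Use $L_i$ in $P_j$, switch block $r$ from $w_j$, and treat $P_l$ as follows.

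- If $k\in\{w_l,z_l\}$, switch block $l$ from $w_r$.
- If $k=v_l$, take a cover of $P_l$ and replace $\varepsilon_lv_l$ by $\varepsilon_lw_r$.
- If $k$ lies in $Q_l$, use $w_r\varepsilon_lv_l\tau_lw_l\gamma_lz_l$ and a cover of $Q_l$ with $k$ open.

We obtain an $i$-cover of $S$ in which $k$ and four locked ports of $P_r$ are open. Taking $i=\gamma_j$ proves (a). The nodes $i$ and $k$ lie on the same path only when $i=\varepsilon_j$ and $k=w_l$, in which case they are adjacent in $S$. In every other case we may add $ik$. This proves (b) for different blocks.

Now let $i$ and $k$ be nonadjacent nodes of the same block, whose index we omit, and let $P_r$ be another block. Recall that $\varepsilon w$ is a link. The following cases are exhaustive.

*Case (i): $i$ and $k$ lie in $Q$.* By maximality, $\hat R+ik$ has a cover with an open port of $A_0$. Add $v\tau w$, park $\gamma$, and switch block $r$ from $w$.

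*Case (ii): $i$ lies in $Q$ and $k\in\{w,z\}$.* For $k=w$, use $L_i+iw$. For $k=z$, add the path $v\tau w\gamma zi$ to the $i$-cover of Lemma 3.2(c).

*Case (iii): $k=v$, and either $i=\gamma$ or $i$ lies in $Q$.* Use $L_i$ and switch block $r$ from $w$. Then replace $\varepsilon v$ by $\varepsilon w_r$, and add $iv$.

*Case (iv): $i=\gamma$ and $k$ lies in $Q$.* Here $k\notin A_0$, so $k$ is open in a cover of $P$. Replace $\gamma w$ by $\gamma k$ in this cover, and switch block $r$ from $w$.

*Case (v): $i=\varepsilon$.* If $k=z$, use $\Omega$. Otherwise $k$ lies in $Q$ and $k\ne p$; use the cover of Lemma 3.2(b), and park $\gamma$ at a port other than $k$. In both cases add $k\varepsilon v\tau w$ and switch block $r$ from $w$.

*Case (vi): $i=\tau$.* Use $\Omega_r$ and the path $k\tau v\varepsilon w_r\tau_rv_r\varepsilon_rw$. If $k=z$, add $\Omega$. Otherwise add $w\gamma z$ and a cover of $Q$ with $k$ open.

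Each construction is a cover of $S+ik$. In Case (ii) at least three ports of $A_0$ are open, and in the other cases $\Omega_r$ has four. □

### 3.2. The inequality

Let $S^+$ be obtained from $S$ by adding a client $u$ adjacent to all ports of $A$. Put $J=I\cup\{u\}$. With one further node $h$, the set $V=J\cup K\cup\{h\}$ has $170$ nodes. On the complete graph on $V$ define
$$\ell_e=\begin{cases}0&\text{if $e$ is an edge of $S^+$ or has both ends in }K\cup\{h\},\\ 1&\text{if $e$ joins $u$ to }B\cup\{h\},\\ 2&\text{otherwise.}\end{cases}$$
Adding the degree equations of the $90$ ports to $\ell x\ge2$ gives an equivalent inequality $cx\ge182$.

**Theorem 3.4.** *The inequality $cx\ge182$ is a simple* TT *inequality that defines a nontrivial facet of* STSP($170$). *It has $\kappa_u=2$ and $\kappa_h=1$.*

**Proof.** *The TT form.* The coefficient $c_e$ is $1$ on the edges of $S^+$ and on the edges from $h$ to $K\cup\{u\}$. It is $3$ on the nonadjacent pairs $i\in I$, $k\in K$, and $2$ elsewhere.

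A triangle inequality could fail only for an edge $ik$ of coefficient $3$. But a node at distance $1$ from $i\in I$ is a port, which has distance $2$ from $k$. So $c$ is metric. Equality holds at $h$, and at each node of $J$, for two ports at distance $1$ from it. It holds at a port for $h$ and a neighbor of that port in $S$.

*Validity.* Suppose that a Hamiltonian cycle has $\ell$-length at most $1$. Its edges at $I$ then belong to $S$ and form a cover of $S$. A neighbor of $u$ on the cycle is either $h$ or an open port of this cover, so it lies in $B\cup\{h\}$. The two edges at $u$ then have total length $2$, a contradiction.

*Frames.* For $i\in I$, an *$i$-frame* is an $i$-cover of $S^+$. A *frame* is either an $i$-frame, or a union of disjoint paths obtained from an $i$-frame by replacing an edge $i'k$, where $i'\in J-\{i\}$, with $ii'$.

A frame spans $V-\{h\}$ and has $157$ edges, so it has $12$ paths. The ports $z_1,z_2,z_3$ are among their ends. Every Hamiltonian cycle containing a frame has $\ell$-length at most $2$, so it is extremal. A *connector* of a frame is an edge joining ends of two different paths.

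Among three open ports, two lie on different paths. Attaching $u$ to two such ports of $A$ in Lemma 3.3 gives the following.

**(F1)** For every port $k$ outside $P_j$, there is a $\gamma_j$-frame in which $\gamma_jz_j$ is a path and $k$ is an end.

**(F2)** For every nonadjacent pair $i\in I$, $k\in K$, the edge $ik$ is a connector of an $i$-frame.

For (F2), observe that the cover in Lemma 3.3(b) must use $ik$, because $A$ is locked in $S$. We delete $ik$ after attaching $u$.

Now let $fx=f_0$ hold for all extremal Hamiltonian cycles. Using the degree equations, we may assume that $f=0$ on $\delta(h)$.

*Step 1: connectors.* Let $e,e'$ be connectors of a frame $L$ such that $L+e+e'$ is a union of disjoint paths. Complete it to a Hamiltonian cycle of $V-\{h\}$. Inserting $h$ into $e$ or into $e'$ gives two extremal cycles, so $f_e=f_{e'}$.

For three distinct paths $\Pi_1,\Pi_2,\Pi_3$ of $L$, this applies whenever $e$ joins $\Pi_1$ to one end of $\Pi_2$ and $e'$ joins the opposite end of $\Pi_2$ to $\Pi_3$. (The two ends of an isolated port coincide.) It follows that $f$ is constant on the connectors of $L$.

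In every frame, at least two of the edges $z_1z_2,z_1z_3,z_2z_3$ are connectors. So the constant has the same value $\beta$ for all frames. Subtract $\beta/2$ times the degree equation of every node other than $h$, and add $\beta/2$ times that of $h$. Then $f$ vanishes on $\delta(h)$ and on all connectors. Consequently
$$f(L)=f_0\quad\text{for every frame }L.\tag{3.1}$$
By (F2), $f(ik)=0$ for all nonadjacent $i\in I$, $k\in K$.

*Step 2: pairs of ports.* Given distinct ports $k,k'$, choose $j$ with $k$ outside $P_j$ and $k'\ne z_j$, and take the frame of (F1). If $kk'$ is not a connector, choose an edge $ik'$ of the frame, taking the one that leads toward $k$ if $k$ and $k'$ lie on the same path. Replacing $ik'$ by $i\gamma_j$ gives a frame with connector $kk'$. Hence $f(kk')=0$.

*Step 3: edges of $S^+$.* Let $ik$ be an edge of $S^+$ with $i\in J$, and let $k$ lie outside $P_j$. Then $i\ne\gamma_j$. Take the frame of (F1). If it does not contain $ik$, add $ik$ and delete one of the two old edges at $i$, taking the one that leads toward $k$ if $i$ and $k$ lie on the same path.

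We now have a $\gamma_j$-frame that contains $ik$ and has $\gamma_jz_j$ as a path. Replacing $ik$ by $i\gamma_j$ gives another frame, so $f(ik)=f(i\gamma_j)$ by (3.1). Any two ports lie outside a common block. Hence $f$ has a single value $\alpha_i$ on the edges of $S^+$ at $i$.

*Step 4: pairs of clients.* Let $i\in I$ and $i'\in J-\{i\}$. By (F2) there is an $i$-frame, since $i$ is nonadjacent to some $z_j$. Replace one of its edges at $i'$ by $ii'$, taking the one that leads toward $i$ if $i$ and $i'$ lie on the same path. The result is a frame, so $f(ii')=\alpha_{i'}$.

By symmetry, all $\alpha_i$ with $i\in I$ have one value $\alpha$. Also $f(iu)=\alpha_u$ for all $i\in I$. Applying (3.1) to an $i$-frame gives
$$f_0=(2|I|-1)\alpha+2\alpha_u.\tag{3.2}$$

*Step 5: edges from $u$ to $B$.* Let $k\in B$. Take a cover of $S$ with $k$ open, and let $k'$ be an end of another of its $12$ paths. Then $k'\in B$. The cover extends to an extremal cycle containing $k\,u\,h$, and to one containing $k\,u\,k'$.

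Cycles of the first kind give $f(uk)=f_0-2|I|\alpha$ for every $k\in B$. A cycle of the second kind gives $f(uk)+f(uk')=f_0-2|I|\alpha$. Hence $f(uk)=0$ and $f_0=2|I|\alpha$. By (3.2), $\alpha_u=\alpha/2$.

Up to degree equations, the equation $fx=f_0$ is thus determined by the single parameter $\alpha$. The face is proper, because a cycle with two edges inside $I$ is not extremal. It is therefore a facet. The constructions above place every edge in an extremal cycle, so the facet is nontrivial.

*The graph $\Lambda_u$.* The only odd coefficients of $\ell$ are those on the edges from $u$ to $B\cup\{h\}$. An extremal cycle has length $2$, so it uses zero or two of these edges. Hence $\Lambda_u$ has no edge between $B\cup\{h\}$ and $A\cup I$.

The set $B\cup\{h\}$ is connected by Step 5. For $k\in A$ outside $P_j$, Step 3 gives a $\gamma_j$-frame that contains $uk$ and has $\gamma_jz_j$ as a path. Replacing the other edge at $u$ by $u\gamma_j$ shows that $k\gamma_j$ is an edge of $\Lambda_u$. So $A$ lies in one component. Step 4, with $i'=u$, joins every $i\in I$ to a port of $A$. Thus $\kappa_u=2$.

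*The graph $\Lambda_h$.* Every connector is an edge of $\Lambda_h$, so all ends of frames lie in the component of $z_1$. By (F1) and (F2), these ends include all of $I\cup K$. By Step 5, $u$ is adjacent in $\Lambda_h$ to a port. Thus $\kappa_h=1$. □

**Corollary 3.5.** *For every $n\ge170$ there is a* TT *inequality that defines a nontrivial facet of* STSP($n$) *and whose zero-lifting, with one node doubled, does not define a facet of* STSP($n+1$).

**Proof.** In Theorem 3.4, replace $h$ by $n-169$ copies. Since $\kappa_h=1$, Corollary 2.4 shows that the resulting TT inequality defines a facet of STSP($n$). This facet is good, hence nontrivial. The parity argument applies unchanged to the lifting of $\ell$, so $\kappa_u\ge2$. By Corollary 2.4, doubling $u$ gives a face of codimension at least $2$. □

The same example shows that the hypothesis of Corollary 2.6 cannot be weakened from two zero coefficients to one.

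**Corollary 3.6.** *For $N=509$, some good face of* STSP($N$) *is defined by a* TT *inequality with a zero coefficient at every node, lies in exactly two facets of* STSP($N$), *and lies in at least $N+3$ facets of* GTSP($N$).

**Proof.** Lift the inequality of Theorem 3.4 with $m_u=2$ and with multiplicity $3$ at the other $169$ nodes. By Corollary 2.4, the lifted face has codimension $2$, so it lies in exactly two facets of STSP($N$). The face is good, so both facets are nontrivial.

By (R3), their TT forms define two facets of GTSP($N$), in addition to the $N$ degree facets. By (R3) and (R4), the inequality $c^mx\ge182$ also defines a facet of GTSP($N$). This facet differs from all the others, because it meets STSP($N$) in codimension $2$. □

We have not tried to minimize the number $170$. We do not know whether $\kappa_u$ can be arbitrarily large for nontrivial facets of STSP($n$).

## References

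V. Chvátal, "Edmonds polytopes and weakly Hamiltonian graphs," *Mathematical Programming* 5 (1973) 29–40.

G. Cornuéjols, J. Fonlupt and D. Naddef, "The traveling salesman problem on a graph and some related integer polyhedra," *Mathematical Programming* 33 (1985) 1–27.

M. Grötschel, "On the monotone symmetric travelling salesman problem: Hypohamiltonian/hypotraceable graphs and facets," *Mathematics of Operations Research* 5 (1980) 285–292.

M. Grötschel and M. Padberg, "On the symmetric travelling salesman problem II: Lifting theorems and facets," *Mathematical Programming* 16 (1979) 281–302.

D. Naddef and G. Rinaldi, "The graphical relaxation: A new framework for the symmetric traveling salesman polytope," *Mathematical Programming* 58 (1993) 53–88.

M. Oswald, G. Reinelt and D.O. Theis, "On the graphical relaxation of the symmetric traveling salesman polytope," *Mathematical Programming* 110 (2007) 175–193.

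L. Pósa, "Hamiltonian circuits in random graphs," *Discrete Mathematics* 14 (1976) 359–364.

M. Queyranne and Y. Wang, "Hamiltonian path and symmetric travelling salesman polytopes," *Mathematical Programming* 58 (1993) 89–110.

D.O. Theis, "Polyhedra and algorithms for the General Routing Problem," doctoral thesis, Universität Heidelberg (2005).

D.O. Theis, "On the facial structure of symmetric and graphical traveling salesman polyhedra," *Discrete Optimization* 12 (2014) 10–25; arXiv:0712.1269.
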